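# How Fast Can Small Steps Follow the Lasso?

Claude

*Autonomous unpublished manuscript*

**Summary.** The Boosted Lasso (BLasso) of Zhao and Yu follows the Lasso path by forward and backward steps of a fixed size $\epsilon$. A Lasso solution of $L_1$ norm $t$ lies $t/\epsilon$ steps from the origin. We ask when a single run can match the Lasso's training loss at every $t$ within $ct/\epsilon$ steps, using norm at most $at$. The answers are worst-case results for finitely many base learners as $\epsilon\to0$.

If the steps may be chosen with knowledge of the Lasso solutions, the optimal trade-off over all convex losses is exactly
$$a=\frac{r-1}{\log r},\qquad c=\frac{r+1}{\log r},\qquad 1<r\le 3.5911\ldots$$
The smallest possible $c$ is $3.5911\ldots$, and the lower bounds hold for least squares with standardized predictors.

If a base learner must be the greedy choice before it is used, as in BLasso, then no constant $c$ suffices, whatever the backward rule. For fixed $a>1$ and differentiable convex losses with $m$ base learners, the optimal $c$ is $2m+O(\sqrt m)$. If a relative error $\delta$ is tolerated and the gradient is locally Lipschitz, the optimal $c$ over all $m$ is $(2+o(1))\log(1/\delta)$. A change in the backward rule of BLasso attains this value.

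**Keywords:** Arc Length; Backward Step; Boosting; Lasso; Lower Bound; Regularization Path.

## 1. Introduction

Forward Stagewise Fitting (FSF) builds a model by many small greedy steps, and its path often resembles that of the Lasso (Tibshirani, 1996; Efron et al., 2004). The two can separate when predictors are correlated. Zhao and Yu (2004) repaired this by adding backward steps, which shrink a coefficient towards zero. Their BLasso converges to the Lasso path under regularity conditions (see also Zhao and Yu, 2007), and they state that it generally takes $O(1/\epsilon)$ steps.

The constant in this statement is the distance travelled by the coefficients. It is also what a user of Boosting pays for, since each step adds one term to the ensemble. Hastie et al. (2007) made this point and showed that FSF is locally optimal per unit of $L_1$ arc length, while the Lasso is optimal per unit of $L_1$ norm. This leaves a global question. How close can one path come to both ideals at once?

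Work on the complexity of Lasso paths has measured other quantities. Mairal and Yu (2012) count the linear segments of exact and approximate paths. Tibshirani (2015) and Freund et al. (2017) bound the additive errors of particular stagewise methods. Lower bounds for Frank–Wolfe methods (Jaggi, 2013; Garber, 2020) count calls to the base procedure, and a call need not involve any appreciable movement.

The closest results that we know concern incremental selection. Hu et al. (2016) order groups of features so that every prefix approximates the best subset of a quarter of its cost, and they show that the factor 4 is necessary. Chrobak et al. (2008) obtain the optimal factors 4 and $e$ for deterministic and randomized online bidding. In those problems nothing is ever removed, so there is no trade-off between the size of the current model and the work spent on it.

In this paper we find that trade-off exactly. We then show that BLasso is kept from it by its *forward* step. On some least squares problems, every algorithm that discovers base learners greedily must raise each predictor in turn to nearly full weight, and then remove all but the last. Finally, we give a backward rule that makes the best use of greedy steps, including the leading constant.

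The rest of the paper is organized as follows. Section 2 defines the algorithms and the criterion. Section 3 gives the exact trade-off, and Section 4 explains the lower bound and what it says about backward steps. Section 5 treats greedy discovery. Section 6 introduces the new backward rule. Section 7 contains a discussion, and the proofs are in the Appendix.

## 2. The Lasso and Stagewise Algorithms

### 2.1. Lasso

Let $L:R^m\to R$ be a convex empirical loss, written as a function of the coefficients of $m$ base learners. The Lasso with budget $t$ attains the loss
$$\phi(t)=\min\{L(\beta):\|\beta\|_1\le t\}. \tag{1}$$
The function $\phi$ is convex and nonincreasing. Let $z(t)$ be the minimizer in (1) of least Euclidean norm.

A least squares problem has $L(\beta)=\|Y-\sum_j\beta_jX^j\|_2^2$. We call it *standardized* if $Y$ and the predictors have mean zero, and the predictors have unit length and are linearly independent. We write $1_j$ for the $j$th standard basis vector and $x^+=\max(x,0)$. Logarithms are natural.

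### 2.2. Stagewise and Boosting Algorithms

An *$\epsilon$-walk* is a sequence with $\beta^0=0$ in which each $\beta^{k+1}-\beta^k$ is of the form $\pm\epsilon1_j$. A step is *backward* if it lowers the $L_1$ norm. Let $B_k$ be $\epsilon$ times the number of backward steps among the first $k$. Then
$$k\epsilon=\|\beta^k\|_1+2B_k. \tag{2}$$

A *stagewise algorithm* is any assignment of an $\epsilon$-walk to each pair $(L,\epsilon)$.

A *greedy step* at $\beta$ minimizes $L(\beta+s1_j)$ over $j$ and $s=\pm\epsilon$. Learner $j$ is *found* once the walk has visited a point at which some greedy step uses $j$. A *boosting algorithm* is a stagewise algorithm that changes only the coefficients of learners already found. It is otherwise unrestricted: it may know all the data, raise the loss, and move found coefficients in either direction. FSF and BLasso are boosting algorithms.

**Definition.** An algorithm is *$(a,c;\delta)$-competitive* on $L$ if there are times $k=k_\epsilon(t)$, nondecreasing in $t$, such that for every $t>0$, as $\epsilon\to0$,
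$$L(\beta^k)\le\phi(t)+\delta\{L(0)-\phi(t)\}+o(1),\qquad \|\beta^k\|_1\le at+o(1),\qquad k\epsilon\le ct+o(1). \tag{3}$$

For each $t$, the time $k_\epsilon(t)$ need only be defined for small $\epsilon$. We omit $\delta$ when it is zero, and $a=\infty$ means that the norm is unrestricted. Following the exact Lasso path gives $a=1$.

## 3. Averaged Lasso

By convexity, an average of Lasso solutions with budgets at least $t$ has loss at most $\phi(t)$. Averaging also smooths out the oscillations of the path. Fix $r>1$.

**Averaged Lasso**

*Step 1 (averaging).* Set $v(0)=0$ and
$$v(t)=\frac1{\log r}\int_t^{rt}z(u)\,\frac{du}{u}. \tag{4}$$

*Step 2 (rounding).* Round the coordinates of $v(i\sqrt\epsilon)$, $i=1,2,\ldots$, towards zero to multiples of $\epsilon$.

*Step 3 (walking).* Visit the rounded points in order, joining consecutive ones by shortest walks.

The weights in (4) are those of a randomly shifted geometric sequence, a standard device in online algorithms (Kao et al., 1996; Goemans and Kleinberg, 1998; Chrobak et al., 2008). The constant $r^*$ below also appears in the first two of these papers. Put
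$$a(r)=\frac{r-1}{\log r},\qquad c(r)=\frac{r+1}{\log r}.$$
The function $a(r)$ increases from 1. The function $c(r)$ decreases from infinity until $r=r^*=3.5911\ldots$, the root of $r\log r=r+1$, where $c(r^*)=r^*$.

Define $c^*(a)=c(r)$ when $a=a(r)$ with $1<r\le r^*$. Set $c^*(1)=\infty$, and $c^*(a)=r^*$ for $a(r^*)\le a\le\infty$.

**Theorem 1.**

(a) *Averaged Lasso is $(a(r),c(r))$-competitive on every convex loss.*

(b) *If $1\le a\le\infty$ and $c<c^*(a)$, there is a standardized least squares problem on which no stagewise algorithm is $(a,c)$-competitive.*

Thus $c^*(a)$ is exactly the best guarantee available. Some of its values follow.

| $r$ | 1.2 | 1.5 | 2 | $e$ | $r^*$ |
|---|---|---|---|---|---|
| Norm factor $a$ | 1.097 | 1.233 | 1.443 | 1.718 | 2.027 |
| Step factor $c^*(a)$ | 12.07 | 6.166 | 4.328 | 3.718 | 3.591 |

As $a\downarrow1$, we have $c^*(a)\sim1/(a-1)$. Part (a) needs no smoothness, and its constants do not depend on $m$ or on the correlations between base learners. Since Averaged Lasso takes the Lasso solutions as input, its step count measures the size of an ensemble that can be truncated anywhere. It does not measure the time needed to compute that ensemble.

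## 4. The Value of a Backward Step

We now describe the hard problem. Take orthonormal vectors $f_0,\ldots,f_J,e_1,\ldots,e_J$ of mean zero. For $q>1$ and $0<\sigma<1$, put $t_j=2q^j$ and
$$Y=f_0,\qquad X^{j,\pm}=\frac{f_0+\sigma^jf_j}{t_j}\pm\nu_je_j,\qquad j=1,\ldots,J, \tag{5}$$
where $\nu_j\ge1/\sqrt2$ is chosen to give unit length.

Pair $j$ fits the response with squared error $\sigma^{2j}$ at the price $t_j$. To match the Lasso at budget $t_i$, a walk must have removed nearly all the weight that it ever gave to cheaper pairs. If it is to take few backward steps, it must give each pair little weight. It is then forced to spread its weight over expensive pairs, which raises the norm.

**Lemma 1.** *Let $r>1$, $\theta=r\log r-r+1$ and $0<r_0<r$. There are $q$, $J$ and $\sigma$ such that, on problem (5), no $\epsilon$-walk with any $\epsilon>0$ has times $k_1\le\cdots\le k_J$ satisfying*
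$$L(\beta^{k_i})\le4\sigma^{2i},\qquad \|\beta^{k_i}\|_1+\theta B_{k_i}\le r_0t_i,\qquad i=1,\ldots,J. \tag{6}$$

Since $\phi(t_i)\le\sigma^{2i}$, the obstruction remains even if the walk is allowed four times the Lasso's loss. The lemma also shows how much each backward step can buy.

**Corollary 1.** *Let $b>0$ and $\delta=0$, and replace the last condition in (3) by $B_k\le bt+o(1)$. If*
$$a<b\,(e^{1/b}-1),$$
*there is a standardized least squares problem on which no stagewise algorithm meets the conditions. Averaged Lasso with $r=e^{1/b}$ meets them with $a=b(e^{1/b}-1)$ whenever no coordinate of $z(\cdot)$ changes sign.*

Zhao and Yu argued that backward steps are essential, and the corollary quantifies this. With $t/\epsilon$ backward steps, the norm may have to be inflated by a factor of about $1.72$. With a tenth as many, the factor exceeds $2200$.

## 5. Boosting on a Least Squares Problem

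Averaged Lasso invests in base learners before they are needed. A boosting algorithm has to find them first, and the search can be expensive.

Let $f_0,\ldots,f_{m-1}$ be orthonormal, let $f_m=0$, and for $0<\gamma\le0.01$ put
$$Y=f_0,\qquad X^j=f_0+\gamma^j(f_{j-1}-f_j),\qquad j=1,\ldots,m. \tag{7}$$
The differences form a chain, as in the classical lower bounds for gradient methods (Nesterov, 2004). In those bounds any movement along one coordinate reveals the next. Here the next coordinate is revealed only when almost all the weight sits on the current one.

**Lemma 2.** *In problem (7) the predictors are linearly independent and $\phi(1)=0$. Let $\epsilon\le\gamma^{2m}$, and suppose that a boosting algorithm reaches $L(\beta^k)\le\gamma^{2m}$. Then it has passed within $L_1$ distance $11\gamma$ of $1_1,1_2,\ldots,1_m$, in this order. In particular,*
$$k\epsilon\ge(2m-1)(1-11\gamma).$$

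Zhao and Yu used one artificial predictor to mislead FSF, and BLasso recovered by removing it. Problem (7) has $m-1$ such decoys, and no backward rule avoids any of them. This is essentially the worst case.

**Theorem 2.**

(a) *If $c<2m-1$, there is a least squares problem with $m$ predictors on which no boosting algorithm is $(\infty,c)$-competitive. There is also a standardized one with $2m$ predictors.*

(b) *For each $q>1$, some boosting algorithm is $\big(q,\ 2mq+q(q+1)/(q-1)\big)$-competitive on every differentiable convex loss with $m$ base learners.*

Taking $q=\min(a,1+m^{-1/2})$ shows that, for fixed $a>1$, the optimal $c$ for boosting algorithms is $2m+O(\sqrt m)$.

## 6. Lenient Boosted Lasso

For trees and other large families of base learners, a bound in terms of $m$ is of little use. We therefore allow a relative error $\delta$. The next algorithm uses the two steps of BLasso and only differences of the loss. Its parameter $a>1$ makes it keep a coefficient unless shrinking that coefficient is clearly worthwhile.

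**Lenient Boosted Lasso**

*Step 1 (initialization).* Set $\beta=0$ and $R=0$.

*Step 2 (backward and forward steps).* If $\|\beta\|_1=R>0$, compute the forward gain and the backward cost
$$F=L(\beta)-\min_{j,\,s=\pm\epsilon}L(\beta+s1_j),\qquad C=\min_{j:\beta_j\ne0}L(\beta-\epsilon\,\mathrm{sign}(\beta_j)1_j)-L(\beta),$$
and take the backward step attaining $C$ if $aC<F$. Then, in every case, take a greedy step from the current point and set $R=\max(R,\|\beta\|_1)$.

*Step 3 (iteration).* Repeat Step 2 for as long as it lowers the loss.

Comparing a backward cost with a fraction of a forward gain is the idea of the FoBa rule for subset selection (Zhang, 2011). A backward step followed by a greedy one is a pairwise Frank–Wolfe step (see Lacoste-Julien and Jaggi, 2015). Geometric progress under a constant step size is known for a single budget (Freund and Grigas, 2016). We show that one run serves all budgets at this rate, and that the rate is optimal.

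**Theorem 3.**

(a) *Let $L$ be convex with a locally Lipschitz gradient. For every $0<\delta<1$, Lenient BLasso is $(a,c;\delta)$-competitive on $L$ with*
$$c=2a\Big\{\log\frac1\delta+\frac{2}{(a-1)^2}\Big\}.$$

(b) *For each $\eta>0$ and all small enough $\delta>0$, there is a twice continuously differentiable convex loss on which no boosting algorithm is $(\infty,(2-\eta)\log(1/\delta);\delta)$-competitive.*

(c) *For each $0<\delta<1$, there is a standardized least squares problem on which every $(\infty,c;\delta)$-competitive boosting algorithm has $c\ge0.19\log(1/\delta)-3$.*

For a given $a$, the algorithm needs no knowledge of $t$, $\delta$ or the Lipschitz constant. The choice $a=1+\{\log(1/\delta)\}^{-1/3}$ gives $c=(2+o(1))\log(1/\delta)$. By part (b), no boosting algorithm has a smaller leading constant, even with unlimited norm.

## 7. Discussion and Concluding Remarks

Our hard least squares problems have strongly correlated predictors, and we do not claim that they are typical. The upper bounds are limits as $\epsilon\to0$, and how small $\epsilon$ must be depends on the problem.

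Two questions remain open. For least squares, Theorem 3 places the coefficient of $\log(1/\delta)$ only between $0.19$ and $2$. Also, the algorithm of Theorem 2(b) moves freely among the learners it has found. We do not know whether $c=O(m)$ is possible when every forward step must be greedy.

We close by listing the main results.

(a) For convex losses, the optimal trade-off between norm and number of steps is the curve $c^*(a)$, and least squares is already a worst case.

(b) A budget of $bt/\epsilon$ backward steps can force the norm up by the factor $b(e^{1/b}-1)$.

(c) For differentiable convex losses and fixed $a>1$, greedy discovery of base learners raises the optimal step factor from a constant to $2m+O(\sqrt m)$.

(d) For smooth convex losses and relative error $\delta$, the optimal factor for boosting algorithms is $(2+o(1))\log(1/\delta)$, and Lenient BLasso attains it.

## A. Appendix: Proofs

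**Proof.** (Lemma 1)

*Choice of parameters.* Let $S=\sum_{d\ge0}(r-q^d)^+$ and $\theta'=(q-1)S$. The quantity $S\log q$ is an upper Riemann sum for $\int_0^\infty(r-e^x)^+dx=\theta$. Hence $\theta'\ge\theta$, and $\theta'\to\theta$ as $q\downarrow1$. Fix $q$ so that $r_1=r_0\theta'/\theta<r$. Then fix $J$, and after it $\sigma$, so that
$$(r-r_1)J>S(r+r/\theta)+1,\qquad 2\sigma J(rJ+2S)\le1. \tag{8}$$

*What a small loss implies.* Write $w_j=(\beta_{j,+}+\beta_{j,-})/t_j$ and $x_j=(|\beta_{j,+}|+|\beta_{j,-}|)/t_j$. Then
$$L(\beta)=\Big(1-\sum_jw_j\Big)^2+\sum_j\sigma^{2j}w_j^2+\sum_j\nu_j^2(\beta_{j,+}-\beta_{j,-})^2.$$
Suppose that (6) holds, and let $x^i_j$ be the value of $x_j$ at time $k_i$. At that time the three terms give, respectively,

- $\sum_jw_j\ge1-2\sigma$;
- $|w_j|\le2\sigma$ for $j<i$;
- $|\beta_{j,+}-\beta_{j,-}|/t_j\le2\sigma$ for all $j$.

Since $|y|+|y'|=\max(|y+y'|,|y-y'|)$, it follows that
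$$x^i_j\le2\sigma\quad(j<i),\qquad \sum_{j\ge i}x^i_j\ge1-2J\sigma. \tag{9}$$

*The norm.* Let $M_j=\max_{i\le j}x^i_j$. For $j\ge i$ we have $q^{j-i}x^i_j\ge rx^i_j-(r-q^{j-i})^+M_j$. Summing over $j\ge i$ and then over $i$ gives
$$\sum_i\frac{\|\beta^{k_i}\|_1}{t_i}\ge rJ(1-2J\sigma)-S\sum_jM_j. \tag{10}$$

*The backward steps.* For $j<i$, the quantity $x_j$ equals $M_j$ at some time no later than $k_i$, and it is at most $2\sigma$ at time $k_i$. Therefore
$$B_{k_i}\ge\sum_{j<i}t_j(M_j-2\sigma). \tag{11}$$
Using $\sum_{i=j+1}^Jq^{j-i}=(1-q^{j-J})/(q-1)$, we obtain
$$\theta'\sum_i\frac{B_{k_i}}{t_i}\ge S\sum_jM_j-S\sum_jq^{j-J}M_j-2\sigma SJ. \tag{12}$$
By (6), $M_J\le r$ and $B_{k_J}\le rt_J/\theta$. So (11) with $i=J$ yields
$$\sum_jq^{j-J}M_j\le r+r/\theta+2\sigma J.$$

By (6) again, the left sides of (10) and (12) add up to at most $r_1J$. Hence
$$r_1J\ge rJ-S(r+r/\theta)-2\sigma J(rJ+2S),$$
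which contradicts (8). ∎

**Proof.** (Theorem 1)

(a) For $\mu>0$, the minimizer of $L(\beta)+\mu\|\beta\|_2^2$ over $\|\beta\|_1\le u$ is continuous in $u$, and it tends to $z(u)$ as $\mu\downarrow0$. So $z$ is measurable and (4) is well defined.

The weights in (4) integrate to one, so Jensen's inequality gives $L(v(t))\le\phi(t)$. Since $\|z(u)\|_1\le u$, we have $\|v(t)\|_1\le a(r)t$. For $t<t'$,
$$v(t')-v(t)=\frac1{\log r}\Big(\int_{rt}^{rt'}z(u)\frac{du}u-\int_t^{t'}z(u)\frac{du}u\Big), \tag{13}$$
and therefore $\|v(t')-v(t)\|_1\le c(r)(t'-t)$.

Let $k_\epsilon(t)$ be the time of arrival at the rounded point with index $i=\lceil t/\sqrt\epsilon\rceil$. Rounding moves a point by at most $m\epsilon$. So this iterate tends to $v(t)$, and
$$k\epsilon\le i\{c(r)\sqrt\epsilon+2m\epsilon\}=c(r)t+o(1).$$
Since $L$ is continuous, (3) follows.

(b) First let $a=a(r)$ with $1<r\le r^*$, and let $c<c(r)$. Then $0<\theta\le2$, and by (2),
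$$\|\beta^k\|_1+\theta B_k=(1-\theta/2)\|\beta^k\|_1+(\theta/2)k\epsilon .$$
Moreover,
$$(1-\theta/2)a+(\theta/2)c<(1-\theta/2)a(r)+(\theta/2)c(r)=\frac{r-1+\theta}{\log r}=r.$$
Choose $r_0>0$ strictly between the two ends of this display, and take the problem of Lemma 1. Setting $\beta_{i,\pm}=t_i/2$ and all other coefficients to zero shows that $\phi(t_i)\le\sigma^{2i}$. An $(a,c)$-competitive algorithm would thus satisfy (6) for small $\epsilon$, which is impossible.

For $r=r^*$ we have $\theta=2$, so the norm condition is not used. This covers every $a\ge a(r^*)$. The case $a=1$ follows because $c(r)\to\infty$ as $r\downarrow1$. ∎

**Proof.** (Corollary 1)

With $r=e^{1/b}$ we have $b(e^{1/b}-1)+\theta b=r$. The first claim follows from Lemma 1 with $a+\theta b<r_0<r$.

For the second claim, all the $z(u)$ lie in one closed orthant. The first integral in (13) can then only raise the absolute values of the coordinates. Their total decrease between $t$ and $t'$ is at most $(t'-t)/\log r=b(t'-t)$. Rounding contributes $o(1)$ as before. ∎

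**Proof.** (Lemma 2)

Put
$$u_0=1-\sum_j\beta_j-\gamma\beta_1,\qquad u_j=\beta_j-\gamma\beta_{j+1}\quad(1\le j<m).$$
The residual is $\sum_{j=0}^{m-1}\gamma^ju_jf_j$. It vanishes for exactly one $\beta$, which has positive entries and norm $1-\gamma\beta_1$. This proves linear independence and $\phi(1)=0$.

Let $y_j=\gamma^{2j}u_j$ for $j<m$, and $y_m=0$. The inner product of $X^j$ with the residual is
$$d_j=y_0+\gamma y_{j-1}-y_j .$$
A step $s=\pm\epsilon$ on coordinate $j$ changes the loss by $-2sd_j+\epsilon^2\|X^j\|_2^2$, and $\|X^j\|_2^2\le2$. So, with $\kappa=\gamma^{2m}$, a greedy coordinate $l$ satisfies
$$|d_j|\le|d_l|+\kappa\quad\text{for all }j. \tag{14}$$

*An estimate.* Suppose that $\beta_j=0$ for $j>i$, where $1\le i\le m$. Let $D=\|\beta-1_i\|_1$ and $P=1+\gamma^2+D$. We claim that
$$|u_j|\le2\gamma^{i-j}P\ \text{ for all }0\le j<i\quad\Longrightarrow\quad D\le11\gamma. \tag{15}$$

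Indeed, $U=\sum_{j<i}|u_j|\le2.03\gamma P$. The sum $H=\sum_{j<i}|\beta_j|$ satisfies $H\le U+\gamma(H+P)$, so $H\le3.07\gamma P$. The definition of $u_0$ gives $|1-\beta_i|\le U+H+\gamma(H+P)$. Hence
$$D=H+|1-\beta_i|\le9.3\gamma(1+\gamma^2+D),$$
which implies $D\le11\gamma$.

*The order of discovery.* At $\beta=0$ we have $d_1=1+\gamma$ and $d_j=1$ for $j>1$, so only learner 1 is found.

Suppose now that learners $1,\ldots,i$ have been found, and that some $l>i$ is greedy at the current point $\beta$. Then $u_i=\beta_i$ and $y_j=0$ for $j>i$. Choose $\tau=\pm1$ with $\tau d_l=|d_l|$, and put
$$V_j=\tau y_j,\qquad E=\gamma V_i^++\kappa,\qquad W_j=V_j+\frac E{1-\gamma}.$$

We have $0\le|d_l|\le V_0+\gamma V_i^+$, so $W_0\ge0$. Together with (14), this bound gives $\gamma V_{j-1}-V_j\le E$, that is, $W_j\ge\gamma W_{j-1}$ for $1\le j\le i$. Consequently
$$0\le W_j\le\gamma^{j-i}W_i\qquad(0\le j\le i).$$

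Since $E/(1-\gamma)\le|V_i|+2\kappa$, each $V_j$ with $j\le i$ is a difference of two numbers in $[0,\,2\gamma^{j-i}(|V_i|+\kappa)]$. Dividing by $\gamma^{2j}$ and using $i<m$, we get
$$|u_j|\le2\gamma^{i-j}(|\beta_i|+\gamma^2).$$
By (15), $\beta$ is within $11\gamma$ of $1_i$. In particular $\beta_i\ge0.89$.

If $\tau=-1$, then $E=\kappa$, and $W_i\ge0$ gives $\beta_i\le2\gamma^2$, which is false. So $\tau=1$. If $l>i+1$, then $d_{i+1}-d_l=\gamma^{2i+1}\beta_i>\kappa$, contrary to (14). Thus $l=i+1$. The learners are therefore found in order, and learner $i+1$ is found within $11\gamma$ of $1_i$.

*The last point.* If $L(\beta)\le\gamma^{2m}$, then $|u_j|\le\gamma^{m-j}$ for all $j<m$. By (15), $\beta$ is within $11\gamma$ of $1_m$, so learner $m$ has been found. The distance travelled is at least $(1-11\gamma)+(m-1)(2-22\gamma)$. ∎

**Proof.** (Theorem 2)

(a) For the first claim, apply Lemma 2 with $t=1$ and $\gamma$ small.

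For the second, take the $f_j$ to have mean zero, and add further orthonormal vectors $e_1,\ldots,e_m$ of mean zero. Use the response $Y/2$ and the predictors $X^j/2\pm\nu_je_j$, where $\nu_j>0$ gives unit length. With $\beta_j=\beta_{j,+}+\beta_{j,-}$, the new loss is
$$L(\beta)/4+\sum_j\nu_j^2(\beta_{j,+}-\beta_{j,-})^2 .$$
It equals $1/4$ at the origin, and its minimum over the unit ball is zero.

The inner products of pair $j$ with the residual are $d_j/4\mp\nu_j^2(\beta_{j,+}-\beta_{j,-})$. One of them is at least $|d_j|/4$ in absolute value, and both equal $d_j/4$ if the pair is unused. All predictors have the same length, so a greedy step maximizes the absolute inner product.

Hence (14) holds, for every $\epsilon$, whenever a member of a new pair $l$ is found. The vectors $\beta$ form an $\epsilon$-walk, and the proof of Lemma 2 applies to it. A loss of at most $\gamma^{2m}/4$ therefore requires $k\epsilon\ge(2m-1)(1-11\gamma)$.

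(b) For a set $A$ of learners, fix a minimizer $z(A,R)$ of $L$ among vectors supported on $A$ with norm at most $R$. Start with $A=\emptyset$. Let $R$ run through the integer powers of $q$, beginning with the largest one below $\epsilon$.

At radius $R$, take a shortest walk to $z(A,R)$ rounded towards zero. If some greedy step there uses a learner outside $A$, add that learner to $A$ and repeat. Otherwise pass to the next radius. This is a boosting algorithm.

The first move at radius $R$ has length at most $R+R/q$. Each repetition has length at most $2R$, and there are at most $m$ repetitions in the whole run. So radius $R$ is finished after a total distance of at most $2mR+R(q+1)/(q-1)$. Let $k_\epsilon(t)$ be the time at which the radius $R\in[t,qt)$ is finished. The last two conditions in (3) then hold.

It remains to check the loss. At $z=z(A,R)$, optimality gives
$$\langle\nabla L(z),z\rangle+R\max_{j\in A}|\partial_jL(z)|=0,$$
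where an empty maximum is zero. If the maximum over $A$ equals $\|\nabla L(z)\|_\infty$, then convexity gives $L(z)=\phi(R)\le\phi(t)$.

Otherwise, since a differentiable convex function has a continuous gradient, every greedy step at the rounded point lies outside $A$ once $\epsilon$ is small. Radius $R$ cannot then finish with this $A$. There are finitely many sets $A$, so the first condition in (3) holds. ∎

**Proof.** (Theorem 3)

(a) Fix $t$ and $\delta$. Assume that $\Delta_0=L(0)-\phi(t)>0$, since otherwise $k=0$ will do. Constants in $O(\cdot)$ may depend on $L$, $a$, $t$ and $\delta$.

Call one execution of Step 2 a *round*. A round is *early* if $L(\beta)-\phi(t)>\delta\Delta_0$ at its start and at the start of all previous rounds. Let $k_\epsilon(t)$ be the time at which the last early round ends. We show that it is finite for small $\epsilon$. It is nondecreasing in $t$, because the threshold $(1-\delta)\phi(t)+\delta L(0)$ is nonincreasing.

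At the start of a round, put
$$g=\|\nabla L(\beta)\|_\infty,\qquad h=\min_{j:\beta_j\ne0}\{-\mathrm{sign}(\beta_j)\,\partial_jL(\beta)\},$$
with $h=0$ if $\beta=0$. Then $|h|\le g$, and convexity gives
$$L(\beta)-\phi(x)\le xg-\|\beta\|_1h\qquad\text{for all }x\ge0. \tag{16}$$
On the ball of radius $at+1$, convexity and smoothness give
$$\epsilon g-O(\epsilon^2)\le F\le\epsilon g,\qquad \epsilon h\le C\le\epsilon h+O(\epsilon^2). \tag{17}$$

*The norm.* After the first round, $R$ can grow only when $\|\beta\|_1=R$ and $aC\ge F$. In that case $ah\ge g-O(\epsilon)$. If also $at\le R\le at+\epsilon$, then (16) gives $L(\beta)-\phi(t)\le O(\epsilon)$, so the round is not early when $\epsilon$ is small. By induction, $R\le at+\epsilon$ throughout the early rounds.

*A moving target.* Let
$$\zeta=(a-1)^2,\qquad u=\min(R+\zeta t,\,t),\qquad \Delta=L(\beta)-\phi(u).$$
Suppose that $u<t$, so that $u=R+\zeta t$. Since $\phi$ is convex and $L(\beta)\ge\phi(R)$, for $u'\ge u$ we have
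$$\phi(u)-\phi(u')\le\frac{u'-u}{\zeta t}\{\phi(R)-\phi(u)\}\le\frac{u'-u}{\zeta t}\,\Delta. \tag{18}$$
Taking $u'=t$ shows that, at the start of an early round,
$$\Delta\ge\frac{\delta\Delta_0}{1+1/\zeta}. \tag{19}$$
This bound is immediate when $u=t$.

*Progress in an early round.* A round of one step lowers $L$ by at least $\epsilon g-O(\epsilon^2)$. By (16), $\Delta\le(u+R)g\le2atg$ for small $\epsilon$.

A round of two steps lowers $L$ by at least $\epsilon(g-h)-O(\epsilon^2)$, since the backward step changes $g$ by $O(\epsilon)$. In such a round $\|\beta\|_1=R$ and $aC<F$. By (17), $ah<g$, and so $g\le a(g-h)/(a-1)$. Now (16) reads $\Delta\le R(g-h)+(u-R)g$. If $u\le R$, this is at most $(at+\epsilon)(g-h)$. If $u>R$, it is at most
$$\Big(u+\frac{u-R}{a-1}\Big)(g-h)\le\Big(t+\frac{\zeta t}{a-1}\Big)(g-h)=at(g-h).$$

By (19), the error terms can be absorbed. Thus an early round of $\ell\in\{1,2\}$ steps lowers $L$ by at least $(1-O(\epsilon))\,\ell\epsilon\Delta/(2at)$. In particular, the algorithm does not stop at an early round.

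*Counting steps.* Suppose that the round changes $u$ to $u'$ and $\Delta$ to $\Delta'$. By (18),
$$\Delta'\le\Delta\exp\Big\{\frac{u'-u}{\zeta t}-(1-O(\epsilon))\frac{\ell\epsilon}{2at}\Big\}.$$
Initially $\Delta\le\Delta_0$, and the increments of $u$ add up to at most $t$. If an early round starts at time $k$, comparison with (19) gives
$$(1-O(\epsilon))\frac{k\epsilon}{2at}\le\log\frac1\delta+\log\Big(1+\frac1\zeta\Big)+\frac1\zeta\le\log\frac1\delta+\frac2\zeta .$$
The last early round adds at most two steps. This proves (a).

(b) Fix $\rho,\kappa\in(0,1)$. Choose $p\ge3$ so large that
$$3\rho^p<\kappa,\qquad \frac{1-(2\rho^p/\kappa)^{1/(p-1)}}{1+\kappa}>(1-\kappa)(1-\rho). \tag{20}$$
This is possible because the fraction tends to $(1-\rho)/(1+\kappa)$ as $p\to\infty$. For small $\delta$, let $n\ge2$ be the largest integer with $(1-\rho)\rho^n>\delta$. For $\beta=(\beta_0,\ldots,\beta_n)$, put
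$$A_0=\sum_{j=0}^n\beta_j-1,\qquad A_i=\rho^i\Big(1-\kappa\beta_i-\sum_{j=i}^n\beta_j\Big)\quad(1\le i\le n),\qquad A_{n+1}=\rho^{n+1},$$
and define
$$L(\beta)=\Big\{\sum_{i=0}^{n+1}(A_i^+)^p\Big\}^{1/p}.$$
This loss is convex. It is twice continuously differentiable because $p\ge3$ and $L\ge\rho^{n+1}>0$. Also $L(0)\le1$ and $\phi(1)=L(1_n)=\rho^{n+1}$.

With $\omega_i=\rho^i(A_i^+)^{p-1}$, the vector $-\nabla L$ is a positive multiple of $(d_0,\ldots,d_n)$, where
$$d_0=-\omega_0,\qquad d_j=-\omega_0+\sum_{i=1}^j\omega_i+\kappa\omega_j\quad(j\ge1).$$

Suppose that $\beta_j=0$ for $j>i$, and that some $l>i$ maximizes $|d_j|$ over all $j$. We claim that
$$l=i+1,\qquad\text{and}\qquad\beta_i>(1-\kappa)(1-\rho)\ \text{ if }i\ge1. \tag{21}$$

For $j>i$ we have $\omega_j=\rho^{jp}>0$, so $d_l>d_0$. If $d_l\le0$, this would give $|d_0|>|d_l|$. Hence $d_l$ is positive and is the largest of the $d_j$. If $l>i+1$, then
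$$d_l-d_{i+1}\le(3\rho^p-\kappa)\,\omega_{i+1}<0,$$
so $l=i+1$. For $i\ge1$, the inequality $d_i\le d_{i+1}$ says that $\kappa\omega_i\le(1+\kappa)\omega_{i+1}$. This gives
$$1-(1+\kappa)\beta_i\le(2\rho^p/\kappa)^{1/(p-1)},$$
and (20) completes the proof of (21).

On any bounded set, (21) also holds for a greedy coordinate $l>i$ once $\epsilon$ is small. Otherwise there would be counterexamples with $\epsilon\to0$, fixed $i$ and $l$, and convergent $\beta$. At their limit $l$ would maximize $|d_j|$ while (21) fails.

Now take an $(\infty,c;\delta)$-competitive boosting algorithm, and let $k=k_\epsilon(1)$. Its first $k$ iterates stay in a bounded set. For small $\epsilon$ we have $L(\beta^k)<\rho^n$, since $\rho^{n+1}+\delta<\rho^n$. This forces $\beta^k_n\ne0$.

By (21), learners $1,\ldots,n$ were found in order, and each of $\beta_1,\ldots,\beta_{n-1}$ has at some time exceeded $(1-\kappa)(1-\rho)$. The steps of positive sign therefore have total length
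$$U\ge(n-1)(1-\kappa)(1-\rho).$$
Since $\sum_j\beta^k_j\le1+L(\beta^k)\le2$, the steps of negative sign have total length at least $U-2$. Hence
$$c\ge2(n-1)(1-\kappa)(1-\rho)-2.$$
As $\delta\to0$, we have $n\sim\log(1/\delta)/\log(1/\rho)$. Choosing $\kappa$ near 0 and $\rho$ near 1 at the outset proves (b).

(c) The bound is negative if $\delta\ge10^{-4}$. Otherwise let $\gamma=0.01$, and let $m$ be the largest integer with $\gamma^{2m}>\delta$. Then $m\ge\log(1/\delta)/\log(10^4)-1$. On the standardized problem in the proof of Theorem 2(a), the budget $t=1$ gives
$$c\ge0.89(2m-1)\ge0.19\log(1/\delta)-3.$$
This concludes the proof. ∎

## References

[1] Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). "Incremental medians via online bidding", *Algorithmica* **50**, 455–478.

[2] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). "Least angle regression", *Ann. Statist.* **32**, 407–499.

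[3] Freund, R. M. and Grigas, P. (2016). "New analysis and results for the Frank–Wolfe method", *Math. Program.* **155**, 199–230.

[4] Freund, R. M., Grigas, P. and Mazumder, R. (2017). "A new perspective on boosting in linear regression via subgradient optimization and relatives", *Ann. Statist.* **45**, 2328–2364.

[5] Garber, D. (2020). "Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity", *NeurIPS 2020*.

[6] Goemans, M. and Kleinberg, J. (1998). "An improved approximation ratio for the minimum latency problem", *Math. Program.* **82**, 111–124.

[7] Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). "Forward stagewise regression and the monotone lasso", *Electron. J. Statist.* **1**, 1–29.

[8] Hu, H., Grubb, A., Bagnell, J. A. and Hebert, M. (2016). "Efficient feature group sequencing for anytime linear prediction", *UAI 2016*.

[9] Jaggi, M. (2013). "Revisiting Frank–Wolfe: projection-free sparse convex optimization", *ICML 2013*.

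[10] Kao, M.-Y., Reif, J. H. and Tate, S. R. (1996). "Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem", *Information and Computation* **131**, 63–79.

[11] Lacoste-Julien, S. and Jaggi, M. (2015). "On the global linear convergence of Frank–Wolfe optimization variants", *NIPS 2015*.

[12] Mairal, J. and Yu, B. (2012). "Complexity analysis of the Lasso regularization path", *ICML 2012*.

[13] Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer.

[14] Tibshirani, R. (1996). "Regression shrinkage and selection via the lasso", *J. R. Statist. Soc. B* **58**, 267–288.

[15] Tibshirani, R. J. (2015). "A general framework for fast stagewise algorithms", *J. Mach. Learn. Res.* **16**, 2543–2588.

[16] Zhang, T. (2011). "Adaptive forward-backward greedy algorithm for learning sparse representations", *IEEE Trans. Inform. Theory* **57**, 4689–4708.

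[17] Zhao, P. and Yu, B. (2004). "Boosted Lasso", Technical Report 678, Department of Statistics, University of California, Berkeley.

[18] Zhao, P. and Yu, B. (2007). "Stagewise Lasso", *J. Mach. Learn. Res.* **8**, 2701–2726.
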